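# Dynamic Margin Selection Never Settles

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic margin selection alternates between keeping the samples of smallest margin and retraining on them. The overlap between consecutive subsets is used as a sign of convergence. We ask whether this overlap can ever reach one, and answer for regularized logistic regression on $N$ Gaussian samples in dimension $d$. With probability $1-Ce^{-cd}$, every reselection exchanges at least $cd$ samples, however large the pool and however long the training. In fixed dimension, the probability that any subset reproduces itself tends to exactly $(1-q)^{d-1}$, where $q\in(0,1)$ is an explicit function of the budget and the weight decay. The same number governs generalization. If $q<1/2$, only $O(d\log^2(N/d))$ samples are exchanged per round, and the test error is $1-q$ times the error obtained when the true classifier selects the subset. If $q>1/2$, a constant fraction of the pool is exchanged and the test error does not vanish. A lagging proxy removes this failure at every budget.

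## 1 Introduction

Training on a well-chosen subset of the data saves computation. DynaMS (Wang et al., 2023) chooses the samples of smallest classification margin under the current model, trains on them, and then chooses again from the same pool. Its authors measure the *overlap ratio* of consecutive subsets, and find averages of 0.83 on CIFAR-10 and 0.73 on ImageNet. They read a ratio near one as convergence of the selection, and a smaller ratio as evidence that the informative samples change as the model evolves.

This raises a question about the selection rule itself. **Is there any subset to which it could converge?** Such a subset must consist of exactly the smallest-margin samples of the model trained on it. But training on a sample tends to raise its margin, and dropping it tends to lower its margin. A sample near the cutoff may therefore be rejected whenever it is kept, and wanted whenever it is dropped.

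We study this conflict with the ingredients of the DynaMS analysis: Gaussian inputs, a linear teacher and the logistic loss. Our contributions are as follows.

- We prove that at least order $d$ samples are exchanged in every round, and we find the exact limiting probability that a self-consistent subset exists.
- We locate a critical budget. Above it, the lower bound is tight up to logarithms and the model selects better than its teacher. Below it, the method is inconsistent.
- We show that selecting with a running average of the models gives the gain over the teacher at every budget.

## 2 Methodology

### 2.1 Selection with Classification Margin

Let $d\ge2$, let $e\in\mathbb R^d$ be a unit teacher, and let $x_1,\dots,x_N\sim\mathcal N(0,I_d)$ be independent. We absorb the labels by setting $u_i=\operatorname{sign}(e\cdot x_i)x_i$. A unit vector $v$ gives sample $i$ the margin $v\cdot u_i$. Its test error is $\operatorname{err}(v)=\theta(v)/\pi$, where $\theta(v)$ is its angle to $e$.

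Fix a budget $\gamma\in(0,1)$ and a weight decay $\lambda>0$, and put $m=\lfloor\gamma N\rfloor$. Let $\mathrm{MS}(v)$ be the set of $m$ indices of smallest margin, with ties broken by index. This is the rule of Wang et al. for two classes. Training on $S$ returns

$$w(S)=\arg\min_w\ \frac1N\sum_{i\in S}\ell(w\cdot u_i)+\frac\lambda2\|w\|^2,\qquad v(S)=\frac{w(S)}{\|w(S)\|},$$

where $\ell(t)=\log(1+e^{-t})$. One round is the map $\Theta(v)=v(\mathrm{MS}(v))$. We call $S$ *self-consistent* if $\mathrm{MS}(v(S))=S$.

Write $a=-\ell'$ and $b=\ell''$. Let $\phi,\Phi$ be the standard normal density and distribution function, and let $\phi_0=\phi(0)$. The teacher's margin $\xi=e\cdot u$ is half-normal, with $\gamma$-quantile $\kappa=\Phi^{-1}((1+\gamma)/2)$. Define $r,s>0$ and $q$ by

$$\lambda r=\mathbb E[a(r\xi)\,\xi\,1_{\xi\le\kappa}],\qquad s^2=\mathbb E[a(r\xi)^21_{\xi\le\kappa}],\qquad q=\frac{2\exp(-\kappa^2/2)}{1+\exp(r\kappa)}.\tag{1}$$

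The first equation has a unique solution, which is bounded and increasing in $\kappa$. Hence $q$ decreases strictly from 1 to 0 as $\gamma$ increases from 0 to 1. Constants $c,C>0$ below depend only on $\gamma$ and $\lambda$, unless indicated otherwise.

### 2.2 Dynamic Selection

**Convergence Analysis** Our main result holds for all selecting models at once, and so for all rounds and all initializations.

**Theorem 1.** *If $N\ge Cd$, then with probability at least $1-Ce^{-cd}$,*

$$|\mathrm{MS}(v)\setminus\mathrm{MS}(\Theta(v))|\ge cd\qquad\text{for every unit vector }v.$$

When $N$ is proportional to $d$, the overlap ratio therefore stays bounded away from one forever. We can also compute the chance that a resting point exists.

**Theorem 2.** *There is at most one self-consistent subset. For fixed $d$,*

$$\lim_{N\to\infty}\Pr(\text{a self-consistent subset exists})=(1-q)^{d-1}.$$

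*For every $\eta>0$, every $d$ and every $N\ge C_\eta d$, this probability is at most $C_\eta(1-q+\eta)^{d-1}$.*

The proofs are in Appendices B and C. Theorem 2 also constrains schemes that train only briefly between selections. Suppose the subset is eventually equal to $S$ and the selecting model converges to $v(S)$. The margins under $v(S)$ are almost surely distinct, so $S$ must be self-consistent.

We next follow the iteration from a warm start on the full pool:

$$v_0=v(\{1,\dots,N\}),\qquad S_k=\mathrm{MS}(v_k),\qquad v_{k+1}=v(S_k).$$

Put $\varepsilon=d/N$ and $L=\log(N/d)$. In limits as $\varepsilon\to0$, the dimension may be fixed or may grow.

**Theorem 3.** *With probability tending to one as $\varepsilon\to0$, the following hold for all $k\ge CL$.*

*(a) If $q<1/2$, then $|S_k\setminus S_{k+1}|\le CdL^2$.*

*(b) If $q>1/2$, then $|S_k\setminus S_{k+1}|\ge cN$ and $\operatorname{err}(v_k)\ge c$.*

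The transition is caused by overshooting. If the selector deviates slightly from the teacher, the retrained model deviates in the opposite direction, by $q/(1-q)$ times as much.

**Generalization Analysis** Let $v_{\rm or}=\Theta(e)$ be the model trained on the subset that the teacher would select. One might expect dynamic selection at best to approach this model. It does strictly better.

**Theorem 4.** *Suppose $q<1/2$. As $\varepsilon\to0$, uniformly over $k\ge CL$,*

$$v_k-e=(1-q)(v_{\rm or}-e)+o_P(\sqrt\varepsilon),\qquad \frac{\operatorname{err}(v_k)}{\operatorname{err}(v_{\rm or})}\xrightarrow{P}1-q.$$

*Moreover $\operatorname{err}(v_k)=(1+o_P(1))\,s\chi/(\pi\phi_0\sqrt N)$, where $\chi^2$ is chi-squared with $d-1$ degrees of freedom.*

The gain comes from reusing the pool. The selector carries the pool's own sampling error, and the overshoot cancels part of it. Together, Theorems 1 and 4 show that samples keep being exchanged after the test error has stopped changing to first order.

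### 2.3 Lagging Proxy

The proxy in DynaMS is designed to follow the model closely. When $q>1/2$, it is better for it to lag. Fix $\tau\in(0,1]$, set $p_0=v_0$, and let

$$S_k=\mathrm{MS}(p_k),\qquad v_{k+1}=v(S_k),\qquad p_{k+1}=\frac{(1-\tau)p_k+\tau v_{k+1}}{\|(1-\tau)p_k+\tau v_{k+1}\|}.$$

**Theorem 5.** *For every budget, if $\tau<2(1-q)$, the conclusions of Theorems 3(a) and 4 hold for this iteration, with constants that also depend on $\tau$.*

Theorems 3–5 are proved in Appendix D.

## 3 Related Work

**Selection Strategy** Sorscher et al. (2022) and Kolossov et al. (2023) analyze one selection by a model independent of the pool. The latter show that selection can beat full-data training, and that a better selector need not give a better model. Wang et al. (2023) extend the equations of Sorscher et al. to several rounds by recursion, which leaves out the dependence between the selector and the pool.

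The closest rigorous treatment of that dependence is by Cui and Lu (2026). They obtain exact test errors for two successive fits on one pool when $N$ is proportional to $d$. Celentano et al. (2025) give a state evolution for a finite horizon of iterated optimization problems. Our results need $N/d$ to be large, but they cover infinitely many rounds and describe the subsets themselves. The gain in Theorem 4 resembles the advantage of estimated over true propensity scores (Hirano et al., 2003).

**Training Schemes** Several select-and-refit schemes do terminate. Examples are trimming the largest residuals (Rousseeuw and Van Driessen, 2006) and hard-example mining for the hinge loss with a cache of variable size (Felzenszwalb et al., 2010). For loss-based dynamic pruning, Jin et al. (2026) use the similarity of consecutive subsets as empirical evidence of stabilization. A self-consistent subset yields the minimizer of the average top-$k$ loss of Fan et al. (2017), which is why it is unique. We know of no earlier lower bound on the number of exchanged samples, and no earlier formula for the probability that such a subset exists.

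Contraction and oscillation under retraining are familiar from performative prediction (Perdomo et al., 2020), and averaging is the classical remedy (Mann, 1953). Our linearization follows the idea of Johansen and Nielsen (2013), who write iterated outlier removal as an autoregression in fixed dimension. Here it must hold uniformly in $d$, with error close to $d/N$. Kac–Rice formulas for empirical risks appear in Maillard et al. (2020). We apply one to each pattern of ranks, and then control the patterns that a hyperplane can produce.

## 4 Numerical Illustration

As $\lambda\to\infty$, (1) gives $q\to\exp(-\kappa^2/2)$ and $s^2\to\gamma/4$. The critical budget tends to $2\Phi(\sqrt{2\log2})-1\approx0.761$, and larger budgets are stable for every $\lambda$.

The table evaluates our formulas in this limit, taken after $\varepsilon\to0$; it does not report simulations. Errors are relative to full-data training with the same $\lambda$. They equal $\sqrt\gamma/(1-q)$ for selection by the teacher and $\sqrt\gamma$ for stable dynamic selection.

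| Budget | $q$ | Teacher selects | Model selects | Lagging proxy selects |
|---|---|---|---|---|
| 90% | 0.26 | 1.28 | 0.95 | 0.95 |
| 80% | 0.44 | 1.60 | 0.89 | 0.89 |
| 70% | 0.58 | 2.01 | inconsistent | 0.84 |
| 60% | 0.70 | 2.60 | inconsistent | 0.77 |

## 5 Conclusion

An overlap ratio below one need not mean that the model is still improving. In the Gaussian logistic model, margin selection typically has no subset to converge to. One number determines the probability of an exception, the critical budget and the gain over the teacher. A factor $\log^2(N/d)$ remains between our two bounds on the exchange. We do not treat the boundary case $q=1/2$ of Theorem 3, weight decay that vanishes with $N$, or deep networks.

# Appendix

## A Uniform Estimates

Throughout, $\varepsilon$ is sufficiently small, and $o(1)$ refers to $\varepsilon\to0$, uniformly in $d$. Write $P$ for the law of $u$, a standard Gaussian conditioned on $e\cdot u>0$, and $P_N$ for the empirical law. Stationarity gives $\lambda Nw(S)=\sum_Sa(w(S)\cdot u_i)u_i$, so $\theta(v(S))<\pi/2$.

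Let $\mathcal G$ be the class of functions $\psi(w\cdot u)1\{v\cdot u\le t\}$ with $\psi\in\{0,1,a,b\}$, $w,v\in\mathbb R^d$ and $t\le\infty$.

**Lemma 1.** *There is an event $E$ of probability at least $1-Ce^{-dL}$ on which no affine hyperplane contains more than $d$ samples, and the following hold.*

*(a) If $k\ge d$, $|I|\le k\le N$ and $\|\omega\|=1$, then $\sum_{i\in I}(\omega\cdot u_i)^2\le Ck(1+\log(N/k))$.*

*(b) Let $g,g'\in\mathcal G$. If $f$ is $|g-g'|$, or $g-g'$ times at most two unit linear forms, then*

$$|(P_N-P)f|\le C\big(\|f\|_{L^2(P)}\sqrt{\varepsilon L}+\varepsilon L^2\big).$$

*Proof.* We have $(\omega\cdot u_i)^2=(\omega\cdot x_i)^2$. The norm of a $k\times d$ Gaussian matrix exceeds $\sqrt k+\sqrt d+x$ with probability at most $e^{-x^2/2}$. A union bound over $I$ and $k$ gives (a).

For (b), consider a class bounded by 1 whose uniform $L^2$ covering numbers at radius $x$ are at most $(C/x)^{Cd}$. Proposition 2.1 of Giné and Guillou (2001) and Talagrand's inequality give, for $\sigma\ge\sqrt\varepsilon$,

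$$\sup_{\|f\|_{L^2(P)}\le\sigma}|(P_N-P)f|\le C(\sigma\sqrt{\varepsilon L}+\varepsilon L)$$

with probability at least $1-e^{-2dL}$. Clip each linear form at $\pm C\sqrt L$ and divide $f$ by a multiple of $L$. The resulting class qualifies, since it is built from boundedly many VC-subgraph classes of dimension $O(d)$; note that $b=a(1-a)$. A union bound over dyadic $\sigma$ proves (b) for the clipped functions.

By (a), clipping affects fewer than $2d$ samples and changes $P_Nf$ by $O(\varepsilon L)$. It changes $Pf$ by $O(\varepsilon)$. ∎

Define

$$\Gamma(w,v,t)=P[a(w\cdot u)\,u\,1_{v\cdot u\le t}]-\lambda w,\qquad h=\lambda+\mathbb E[b(r\xi)1_{\xi\le\kappa}].$$

For $\theta(v)\le\pi/2$, let $t(v)$ be the $\gamma$-quantile of $v\cdot u$, and let $t_N(v)$ be the $m$th smallest sample margin. Let $T(v)$ be the unique zero of $\Gamma(\cdot,v,t(v))$.

**Lemma 2.** *(a) $T(e)=re$ and $hr=\phi_0(1-q)$.*

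*(b) Let $v=e\cos\theta+e'\sin\theta$, with $e'\perp e$ a unit vector and $0<\theta\le\pi/2$. Then $T(v)$ lies in the span of $e,e'$, with $e\cdot T(v)>0>e'\cdot T(v)$.*

*(c) On $E$, uniformly over $\theta(v)\le\pi/2$ and $|S\triangle\mathrm{MS}(v)|\le2d$, we have $t_N(v)=t(v)+o(1)$ and $w(S)=T(v)+o(1)$. If also $v=v(S)$, then $w(S)=re+o(1)$ and $\theta(v)\le\theta_0$, for a deterministic $\theta_0=o(1)$.*

*Proof.* Symmetry gives $T(e)=re$. For $w=T(v)$, Gaussian integration by parts over $\{e\cdot u>0,\ v\cdot u<t(v)\}$ gives

$$\big(\lambda+P[b(w\cdot u)1_{v\cdot u\le t(v)}]\big)w=\alpha e-\beta v.$$

Here $\alpha,\beta>0$ are the integrals of $a(w\cdot u)$ against twice the Gaussian density over the two faces. For $v=e$ they equal $\phi_0$ and $2a(r\kappa)\phi(\kappa)=q\phi_0$, which proves (a). The identity also gives the span and the sign of $e'\cdot w$ in (b). The sign of $e\cdot w$ follows from $\Gamma=0$.

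The quantile $t(v)$ and the two coordinates of $T(v)$ are continuous functions of $\theta\in[0,\pi/2]$ that do not depend on $d$. Lemma 1 gives uniform convergence of the quantiles and gradients, and strong convexity then gives $w(S)=T(v)+o(1)$. By (b), $e$ is the only fixed point of $T/\|T\|$. Compactness in $\theta$ gives the last claim. ∎

The function $\Gamma$ is continuously differentiable near $(re,e,\kappa)$, as one sees by integrating first along $e$. The modulus of continuity of its derivatives does not depend on $d$, since each directional derivative involves only boundedly many Gaussian coordinates. At that point put $H=-\partial_w\Gamma$. This matrix satisfies $H\succeq\lambda I$, has $e$ as an eigenvector, and equals $hI$ on $e^\perp$.

## B Proof for Theorem 1

We first derive a formula for the trained direction. Fix $S$. For a unit vector $v$, let $z_i=v\cdot u_i$ and $\bar u_i=u_i-z_iv$. Let $\hat r\in\mathbb R$ be such that $\hat rv$ minimizes the training objective on $\mathbb Rv$. It depends only on $z=(z_i)$ and $S$. Put

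$$a_i=a(\hat rz_i),\qquad F(v)=\sum_Sa_i\bar u_i,\qquad H_S=\lambda NI+\sum_Sb(\hat rz_i)u_iu_i^\top.$$

The gradient of the objective at $\hat rv$ is $-F(v)/N$. So $v(S)$ is the only zero of $F$ with $\hat r>0$. Differentiating at that zero gives, on $v^\perp$,

$$-DF=\hat r\Big(H_S-\frac{H_Svv^\top H_S}{v^\top H_Sv}\Big).\tag{2}$$

Write $U=(u_i)$. For fixed $v$ and $z$, the map $F$ is linear and onto in $(\bar u_i)$. Hence $\{(v,U):F=0\}$ is a smooth manifold. Applying the coarea formula to its two projections (Blum et al., 1998, §13.2) gives, for every measurable $\Psi\ge0$, the Kac–Rice identity

$$\mathbb E\,\Psi(v(S),U)=\int_{\mathbb S^{d-1}}\mathbb E\Big[1_{\hat r>0}\ p_{F\mid z}(0)\ \mathbb E\big[\Psi(v,U)\,|\det DF|\ \big|\ z,F=0\big]\Big]dv.\tag{3}$$

Taking $\Psi$ to indicate a tie in $z$ shows that the margins under $v(S)$ are almost surely distinct.

The conditional laws in (3) are explicit. Let $0<\theta=\theta(v)<\pi/2$, and write $e=v\cos\theta+\bar e\sin\theta$ and $\bar u_i=y_i\bar e+g_i$.

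- The $z_i$ are independent, with density $2\phi(z)\Phi(z\cot\theta)$.
- The $g_i$ are standard Gaussian in dimension $d-2$, independent of everything else.
- Given $z$, the $y_i$ are independent standard normals conditioned on $y_i>-z_i\cot\theta$. Their means are $\mu_i=\mu(z_i\cot\theta)$, where $\mu=\phi/\Phi$ is decreasing.

A *pattern* is a set $A$ of $m$ ranks such that $B=A\triangle\{1,\dots,m\}$ has $2j\le2d$ elements. Let $S_A(v)$ be the set of samples whose margin ranks under $v$ lie in $A$. For an integer $0\le n\le\sqrt{Nd}$, let $J$ be the set of samples whose ranks lie in $B\cup(m-n,m+n]$.

**Lemma 3.** *Fix $A$ and $n$. Let $\mathcal B_v$ be a jointly measurable family of events determined by $z$ and $(u_i)_{i\in J}$. For $\eta>0$ and $N\ge C_\eta d$,*

$$\Pr\big(E\cap\{\exists v:\ v=v(S_A(v))\text{ and }\mathcal B_v\}\big)\le C_\eta(1-q+\eta)^{d-1}\sup_{0<\theta(v)\le\theta_0}\Pr(\mathcal B_v)^{1/2}.$$

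*Proof.* Use (3) with $\Psi=1_E1_{\mathcal B_v}1\{S_A(v)=S\}$ and sum over $S$. For each $z$, only $S=S_A(v)$ contributes.

*Step 1: bounds on the support of the integrand.* By Lemma 2, $\theta\le\theta_0$ and $\hat r=r+o(1)$. By Lemma 1, $H_S/N=H+o(1)$ in operator norm. So (2) gives

$$|\det DF|\le\big(N(hr+o(1))\big)^{d-1}.\tag{4}$$

Let $S'=S\setminus J$, and define the following functions of $z$:

$$Q=\sum_{S'}a_i^2,\qquad V=\sum_{S'}a_i^2\operatorname{Var}(y_i\mid z),\qquad M=\sum_{S'}a_i\mu_i.$$

We claim that

$$Q=(s^2+o(1))N,\qquad V=(1-o(1))Q,\qquad M\ge(1-\eta)N\phi_0\theta-C_\eta dL^2.\tag{5}$$

The empirical distribution function of $z$ is within $o(1)$ of the half-normal one, and $|J|=o(N)$. This gives the first claim. The second follows because $\operatorname{Var}(y_i\mid z)\le1$, with limit 1 as $z_i\cot\theta\to\infty$.

For the third, let $K\ge1$ and

$$\psi(z)=\min\{K,\ a(\hat rz)\mu(z\cot\theta)\}\,1\{z\le K\tan\theta\}.$$

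Substituting $z=x\tan\theta$ shows that, as $\theta\to0$,

$$P\psi/\theta\to2\phi_0\int_{-\infty}^K\min\{K\Phi(x),\phi(x)/2\}\,dx.$$

The right side tends to $\phi_0$ as $K\to\infty$. Fix $K$ so that $P\psi\ge(1-\eta/2)\phi_0\theta$ for small $\theta$. The function $\psi$ is nonincreasing, so it is a mixture, of total weight at most $K$, of indicators of half-lines of probability at most $2K\theta$. Lemma 1(b) gives

$$|(P_N-P)\psi|\le CK\big(\sqrt{K\theta\varepsilon L}+\varepsilon L^2\big)\le\tfrac\eta2\phi_0\theta+C_\eta\varepsilon L^2.$$

Samples with $\psi(z_i)>0$ have rank $o(N)$, so all but $2d$ of them lie in $S'$. Thus $M\ge NP_N\psi-2Kd$, proving (5).

*Step 2: the density at zero.* Replace the determinant by (4), and replace $1_E$ by the indicator of (5), which depends only on $z$. Now condition also on $(u_i)_{i\in J}$. The component $\sum_Sa_ig_i$ of $F$ has density at most $(2\pi Q)^{-(d-2)/2}$. The remaining component is independent of it. Its density at zero is $f(-Y)$, where $f$ is the density of $\sum_{S'}a_iy_i$ and $Y=\sum_{S\cap J}a_iy_i$.

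We use three standard facts.

- The function $f(x)e^{x^2/(2Q)}$ is log-concave, because convolution preserves strong log-concavity (Saumard and Wellner, 2014).
- A log-concave density of variance $V$ is at most $V^{-1/2}$ (Lovász and Vempala, 2007).
- Its mode is within $\sqrt{3V}$ of its mean (Johnson and Rogers, 1951).

With $Y_-=\max(-Y,0)$, these give

$$f(-Y)\le CQ^{-1/2}\exp\Big(-\frac{(M-Y_--\sqrt{3Q})_+^2}{2Q}\Big).$$

Insert (5) and use $(x-y)_+^2\ge(1-\eta)x^2-y^2/\eta$ for $x,y\ge0$. Since $(dL^2)^2/N=o(d)$, the conditional density of $F$ at zero is at most

$$C_\eta e^{o(d)}(2\pi s^2N)^{-(d-1)/2}\exp\Big(-\frac{(1-\eta)^4N\phi_0^2\theta^2}{2s^2}\Big)\exp(C_\eta Y_-^2/N).\tag{6}$$

*Step 3: integration.* Given $z$, each $y_i$ stochastically dominates a standard normal $Z$. So $Y_-$ is stochastically dominated by $\sqrt{|J|}\,Z_-$. As $|J|=o(N)$, Cauchy–Schwarz gives

$$\mathbb E\big[1_{\mathcal B_v}\exp(C_\eta Y_-^2/N)\big]\le2\Pr(\mathcal B_v)^{1/2}.$$

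In geodesic coordinates about $e$, surface measure is at most Lebesgue measure on $\mathbb R^{d-1}$, and $\theta$ is the norm. The rest of (6) therefore integrates to at most $C_\eta e^{o(d)}((1-\eta)^2N\phi_0)^{-(d-1)}$. Multiply by (4), use $hr=\phi_0(1-q)$, and rename $\eta$. ∎

There are too many patterns for a direct union bound. The next lemma shows that a pattern reaching far from the cutoff is rarely cut out by a hyperplane. Define the *displacement* of a pattern as $D=\sum_{k\in B}|k-m|$.

**Lemma 4.** *There are constants $c_1\le1/2$ and $K$ with the following property. Let $D\ge Kd^2$ and $n=\lfloor c_1\sqrt D\rfloor$. Let $\mathcal B_v$ be the event that some nonzero affine function is nonpositive on the samples in $J\cap S_A(v)$ and nonnegative on those in $J\setminus S_A(v)$. Then $\Pr(\mathcal B_v)\le Ce^{-c\sqrt D}$ for each fixed $v$ with $0<\theta(v)\le\theta_0$.*

*Proof.* Since $D\le2dN$, we have $n\le\sqrt{Nd}$. Let $I$ be the set of samples with ranks in $B$, and let $W=J\setminus I$. Put $\tilde z_i=z_i-t_N(v)$. Set $\sigma_i=1$ for ranks above $m$, and $\sigma_i=-1$ otherwise.

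We choose $K$ after $c_1$, so that $n/d$ exceeds a large constant. Each of the following statements then fails with probability at most $Ce^{-cn}$, with constants independent of $c_1$ and $K$.

(i) *We have $\max_W|\tilde z_i|\le Cn/N$, $\min_Wz_i\ge\kappa/2$, and $\sum_I|\tilde z_i|\ge D/(4N)$.*

The density of $z_i$ is at most 1 everywhere and at least $c$ near $\kappa$. Chernoff bounds for uniform order statistics give the first two claims. They also give $|\tilde z_i|\ge|k-m|/(2N)$ simultaneously for all ranks $k$ with $|k-m|\ge n$. The other ranks contribute at most $2dn\le D/2$ to $D$.

(ii) *For every $(\Delta,\beta)\in v^\perp\times\mathbb R$, some $i\in W$ has $-\sigma_i(\Delta\cdot\bar u_i+\beta)\ge\|(\Delta,\beta)\|$.*

Normalize $\|(\Delta,\beta)\|=1$, and choose the sign $\sigma$ with $-\sigma\beta=|\beta|$. Since $\|\Delta\|+|\beta|\ge1$, the required half-space has Gaussian measure at least $\Phi(-1)$. Each sign occurs at least $n/2$ times in $W$. By the VC inequality, that many Gaussian points meet every such half-space, except with probability $Ce^{-cn}$. Given $z$ satisfying (i), the law of $(\bar u_i)_{i\in W}$ has density at most $\Phi(\tfrac\kappa2\cot\theta_0)^{-2n}=e^{o(n)}$ with respect to the Gaussian law. So the bound carries over.

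(iii) *We have $\|\sum_I\sigma_i(\bar u_i,1)\|\le C\sqrt D$.*

The last coordinate is zero. Given $z$, the $\bar u_i$ are independent and strongly log-concave, hence 1-sub-Gaussian about their means. The centred sum therefore has norm at most $C\sqrt d(\sqrt d+D^{1/4})\le C\sqrt D$, except with probability $e^{-\sqrt D}$.

It remains to bound the means. By Jensen's inequality $\mu_i=\mathbb E[y_i\mid z_i]$ is sub-Gaussian. So, except with probability $Ce^{-cN}$, we have $\sum_{i\le N}\mu_i^2\le CN$ and at most $m/2$ margins are negative. Then at most $2D/m$ samples of $I$ have negative margin, and the others have $\mu_i\le1$. Hence $\sum_I\mu_i\le2d+\sqrt{(2D/m)\,CN}\le C\sqrt D$.

Now assume (i)–(iii), and suppose the affine function exists. Write its values as $\alpha\tilde z_i+\Delta\cdot\bar u_i+\beta$. Then

$$\alpha|\tilde z_i|+\sigma_i(\Delta\cdot\bar u_i+\beta)\quad\text{is }\ge0\text{ on }W\text{ and }\le0\text{ on }I.$$

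By (ii), $\|(\Delta,\beta)\|\le\alpha|\tilde z_i|$ for some $i\in W$. If $\alpha\le0$, this forces $(\Delta,\beta)=0$, and the inequalities on $W$ then force $\alpha=0$, which is excluded. So we may take $\alpha=1$, and then $\|(\Delta,\beta)\|\le Cn/N$. Summing over $I$ gives

$$\frac D{4N}\le\sum_I|\tilde z_i|\le\frac{Cn}N\cdot C\sqrt D\le\frac{C^2c_1D}N.$$

This is impossible for small $c_1$. ∎

*Proof of Theorem 1.* Let $c_0<1$. Suppose $S=\mathrm{MS}(v')$ and $v=v(S)$ satisfy $|S\setminus\mathrm{MS}(v)|\le c_0d$. Then $S=S_A(v)$ for a pattern with $j\le c_0d$. If $D\ge Kd^2$, the affine function $v'\cdot u-t_N(v')$ shows that the event of Lemma 4 holds.

A pattern with displacement at most $x$ is determined by two $j$-element sets of nonnegative integers, each with sum at most $x$. For an integer $x\ge d^2$, the number of such patterns is at most

$$\Big[\binom{x+j}{j}\Big/j!\Big]^2\le(4\sqrt x/j)^{4j},$$

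with value 1 for $j=0$. Summing over $j\le c_0d$ gives at most $e^{\vartheta\sqrt x}$ patterns, where $\vartheta=c_0+4c_0\log(4/c_0)$.

Apply Lemma 3 with $\eta=q/2$ to every pattern. Use the sure event when $D<Kd^2$, and the event of Lemma 4 otherwise. The probability that $v'$ exists is at most

$$\Pr(E^c)+C(1-q/2)^{d-1}\Big(e^{\vartheta\sqrt Kd}+\sum_{x\ge Kd^2}e^{(\vartheta-c/2)\sqrt x}\Big).$$

Since $\vartheta\to0$ as $c_0\to0$, a small enough $c_0$ makes this at most $Ce^{-cd}$. ∎

## C Proof for Theorem 2

**Uniqueness.** Let $\Lambda_S$ be the training objective, and let $\Lambda=\max_{|S|=m}\Lambda_S$. If $S$ is self-consistent, then $\Lambda(w(S))=\Lambda_S(w(S))$, because $\ell$ is decreasing. For every $w$,

$$\Lambda(w)\ge\Lambda_S(w)\ge\Lambda_S(w(S))=\Lambda(w(S)).$$

So $w(S)$ is the unique minimizer of the strongly convex function $\Lambda$, and it determines $S$.

**The bound for all $d$.** Apply Lemma 3 with $A=\{1,\dots,m\}$, $n=0$ and the sure event, and add $\Pr(E^c)$.

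**The upper limit.** Fix $d$. By uniqueness, the probability in question is the sum over $S$ of (3) with $\Psi=1\{\mathrm{MS}(v)=S\}$. Now $J$ is empty. Give $v$ the geodesic coordinates $\zeta/\sqrt N$, with $\zeta\in\mathbb R^{d-1}$.

For $z$ satisfying (5), Lyapunov's theorem shows that $(\sum_Sa_iy_i-M)/\sqrt Q$ is asymptotically standard normal. Log-concave densities that converge weakly to a continuous density converge uniformly (Cule and Samworth, 2010, Proposition 2). Hence, uniformly over such $z$,

$$p_{F\mid z}(0)=(2\pi s^2N)^{-(d-1)/2}\big(e^{-M^2/(2Q)}+o(1)\big).\tag{7}$$

Insert $1_E$, at a cost of $\Pr(E^c)\to0$. Use (4), (5) and (7), with (6) as a dominating function, and let $\eta\to0$. The limit superior of the probability is at most

$$(hr)^{d-1}\int_{\mathbb R^{d-1}}(2\pi s^2)^{-(d-1)/2}e^{-\phi_0^2\|\zeta\|^2/(2s^2)}\,d\zeta=(1-q)^{d-1}.\tag{8}$$

**The lower limit.** Fix $\zeta\ne0$ and draw $z$ from its unconditioned law. On $E$, strong convexity gives $\hat r\to r$, and the proof of (5) applies. So (5) holds with probability tending to one.

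Also with probability tending to one, $M\le\bar M=\sum_{i\le N}(\tfrac12+r|z_i|)\mu_i$. Direct integration gives $\mathbb E\mu_i=2\phi_0\sin\theta$ and $\mathbb E|z_i|\mu_i=O(\theta^2)$. So the nonnegative variable $\bar M/\sqrt N$ has mean tending to $\phi_0\|\zeta\|$, and by (5) it is at least $\phi_0\|\zeta\|-o_P(1)$. It follows that $M/\sqrt N\to\phi_0\|\zeta\|$ in probability. In particular, (7) is at least $c_\zeta N^{-(d-1)/2}$.

To evaluate the determinant under the conditioning, split $S$ into its odd and even ranks. Given $z$, the contribution of either half to $F$ has density at most $CN^{-(d-1)/2}$. So conditioning on $F=0$ multiplies the probability of any event about one half by at most $C_\zeta$.

Without that conditioning, the sums over one half of $b(\hat rz_i)(\bar u_i\bar u_i^\top-I_{v^\perp})$ and of $b(\hat rz_i)z_i\bar u_i$ are $o_P(N)$. This follows from Chebyshev's inequality given $z$, because $\mu_i$, $|z_i|\mu_i$ and $|\mathbb E[y_i^2\mid z]-1|=|z_i\cot\theta|\mu_i$ all have mean $O(\theta)$. The same estimates therefore hold given $F=0$.

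By (2), $N^{-(d-1)}|\det DF|\to(hr)^{d-1}$ in conditional probability. Fatou's lemma shows that (8) is also a lower bound for the limit inferior. ∎

## D Proofs for Theorems 3–5

Put $\rho=q/(1-q)$.

**Lemma 5.** *For every $\eta>0$ there are $\delta,C_\eta>0$ such that, on $E$ and for small $\varepsilon$, all unit vectors $v,v'$ within $\delta$ of $e$ satisfy*

$$\|\Theta(v)-\Theta(v')+\rho(v-v')\|\le\eta\|v-v'\|+C_\eta\varepsilon L^2,\tag{9}$$

$$|\mathrm{MS}(v)\triangle\mathrm{MS}(v')|\le C_\eta(N\|v-v'\|+dL^2).\tag{10}$$

*Proof.* Let $w=w(\mathrm{MS}(v))$ and $t=t_N(v)$, and define $w',t'$ likewise. By Lemma 2, both triples are as close as we wish to $(re,e,\kappa)$ when $\delta$ and $\varepsilon$ are small. Put $X=\|w-w'\|+\|v-v'\|+|t-t'|$ and $\Pi(v,t)=P(v\cdot u\le t)$.

At the base point, $\partial_t\Pi=2\phi(\kappa)$. On $e^\perp$ we have $\partial_v\Pi=0$ and $\partial_v\Gamma=-2\phi(\kappa)a(r\kappa)I=-q\phi_0I$. Also $|e\cdot(v-v')|\le\delta\|v-v'\|$.

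At both triples, the empirical versions of $\Gamma$ and $\Pi$ equal $0$ and $m/N$, up to $O(\varepsilon L)$ for ties. Between the two triples, the integrands differ by a function of squared $L^2(P)$ norm at most $CX$, in each unit direction. By Lemma 1(b), the empirical and population increments therefore differ by at most

$$C(\sqrt{X\varepsilon L}+\varepsilon L^2)\le\eta X+C_\eta\varepsilon L^2.$$

Expanding first $\Pi$ and then $\Gamma$ gives

$$|t-t'|+\|H(w-w')+q\phi_0(v-v')\|\le C\eta X+C_\eta\varepsilon L^2.$$

For small $\eta$, this implies $X\le C\|v-v'\|+C_\eta\varepsilon L^2$. The derivative of $w/\|w\|$ at $re$ is $1/r$ times the projection onto $e^\perp$, and $q\phi_0/(hr)=\rho$. This proves (9) after renaming $\eta$. Lemma 1(b), applied to the symmetric difference of the two half-spaces, gives (10). ∎

We also need the size of the sampling error. Write $\xi_i=e\cdot u_i$ and $u_i^\perp=u_i-\xi_ie$. The gradient at $re$ of the objective on $\mathrm{MS}(e)$ has $e$-component $O_P(N^{-1/2})$. Given $(\xi_i)$, its component in $e^\perp$ is centred Gaussian, with covariance $(s^2+o_P(1))I/N$. The expansion in Lemma 5, in the variable $w$ alone, gives

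$$v_{\rm or}-e=\frac1{N\phi_0(1-q)}\sum_{i\in\mathrm{MS}(e)}a(r\xi_i)u_i^\perp+o_P(\sqrt\varepsilon).\tag{11}$$

The same argument applies to the full pool, with $\kappa=\infty$, $q=0$, and the corresponding root $r_\infty$ in (1):

$$v_0-e=\frac1{N\phi_0}\sum_{i\le N}a(r_\infty\xi_i)u_i^\perp+o_P(\sqrt\varepsilon).\tag{12}$$

Since $\chi^2/d$ is bounded away from zero in probability, uniformly in $d\ge2$, (11) yields

$$\|v_{\rm or}-e\|=(1+o_P(1))\frac{s\chi}{\phi_0(1-q)\sqrt N}.\tag{13}$$

*Proof of Theorems 3(a), 4 and 5.* It suffices to prove Theorem 5, since $\tau=1$ is allowed when $q<1/2$. Put $\nu=1-\tau(1+\rho)=1-\tau/(1-q)$, so that $|\nu|<1$. By (9), the proxy update $R:p_k\mapsto p_{k+1}$ satisfies

$$\|R(p)-R(p')-\nu(p-p')\|\le\eta\|p-p'\|+C_\eta\varepsilon L^2\tag{14}$$

on a small cap about $e$. Moreover $R(e)-e=\tau(v_{\rm or}-e)+o(\|v_{\rm or}-e\|)$.

First take $\eta=(1-|\nu|)/2$. With probability tending to one, the cap contains $p_0$ and is invariant under $R$. Iterating (14) gives, for all $k\ge CL$,

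$$\|p_{k+1}-p_k\|\le C\varepsilon L^2,\qquad\|p_k-e\|\le C(\|v_{\rm or}-e\|+\varepsilon L^2).$$

The first bound and (10) give $|S_k\setminus S_{k+1}|\le CdL^2$.

The second bound lets us use (14) with arbitrarily small $\eta$. Uniformly over these $k$,

$$p_{k+1}-e=\nu(p_k-e)+\tau(v_{\rm or}-e)+o_P(\sqrt\varepsilon).$$

Since $\tau/(1-\nu)=1-q$, after another $CL$ rounds we have $p_k-e=(1-q)(v_{\rm or}-e)+o_P(\sqrt\varepsilon)$. Then (9) gives

$$v_{k+1}-e=(v_{\rm or}-e)-\rho(p_k-e)+o_P(\sqrt\varepsilon)=(1-q)(v_{\rm or}-e)+o_P(\sqrt\varepsilon).$$

Together with (13), this proves the claims on test error. ∎

*Proof of Theorem 3(b).* Now $\rho>1$. By (9),

$$v_1-v_0=(v_{\rm or}-e)-(1+\rho)(v_0-e)+o_P(\sqrt\varepsilon).$$

Substitute (11) and (12). Given $(\xi_i)$, the leading term is a centred isotropic Gaussian on $e^\perp$. The samples outside $\mathrm{MS}(e)$ alone give it variance at least $c/N$ per coordinate, with probability tending to one. So $\|v_1-v_0\|\ge\varepsilon^{3/4}$ with probability tending to one.

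Apply Lemma 5 with $\eta=(\rho-1)/4$. While the iterates stay within $\delta$ of $e$, their increments grow by a factor of at least $(1+\rho)/2$ per round. Some iterate therefore leaves this cap within $CL$ rounds.

By Lemma 2(b) and compactness, there is $c_2\in(0,\delta)$ such that $\hat T(v)=T(v)/\|T(v)\|$ is at distance at least $2c_2$ from $e$ whenever $\|v-e\|\ge\delta$ and $\theta(v)\le\pi/2$. For such $v$, Lemma 2(c) gives $\|\Theta(v)-e\|\ge c_2$. If instead $c_2\le\|v-e\|\le\delta$, then (9) gives $\|\Theta(v)-e\|\ge(\rho-\eta)c_2-o(1)\ge c_2$. So all later iterates stay at distance at least $c_2$ from $e$, which proves the bound on the error.

Finally, $\hat T(v)\ne v$ when $\|v-e\|\ge c_2$. The half-spaces of $P$-measure $\gamma$ selected by $v$ and by $\hat T(v)$ are thus distinct, and both boundaries cross $\{e\cdot u>0\}$. Their symmetric difference has positive $P$-measure, which is bounded below by compactness in $\theta$. Lemmas 1(b) and 2(c) then give $|S_k\setminus S_{k+1}|\ge cN$. ∎
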